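# From Treewidth to Depth: The Approximability of Safety Stock Placement with Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how well the Guaranteed Service Model (GSM) with concave nondecreasing holding costs can be approximated on acyclic networks with $D$ echelons and arbitrary treewidth. For the standard square-root costs, the best ratio has order $\sqrt D$. Rounding the smallest linear program (LP) of Blaettchen et al. (2026) achieves $0.907\sqrt D$ in pseudo-polynomial time, while ratios below $(0.641-o(1))\sqrt D$ are NP-hard. If customers are served from stock, the best ratio for these costs falls to order $\min\{D^{1/4},\sqrt\kappa\}$, where $\kappa$ bounds the ratio of a stage's longest to its shortest lead time to customers. A randomized polynomial-time algorithm attains this order in expectation by rounding a second-order cone program with three variables per stage. The hardness statements use the Unique Games Theorem, proved in a 2026 preprint. The algorithms and the bounds on the LP's integrality gap do not depend on it.

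**Keywords:** inventory management • guaranteed service model • approximation algorithms • linear programming • computational complexity

## 1. Introduction

The Guaranteed Service Model (GSM) of Graves and Willems (2000) is a standard tool for deciding where a supply chain should hold safety stock. On general networks it is NP-hard (Lesnaia et al. 2005), and three lines of work bear on how it can be solved.

The first line develops exact methods (Magnanti et al. 2006, Humair and Willems 2011). Most recently, Blaettchen et al. (2026) give an exact linear program (LP) whose size is exponential in the network's treewidth, together with a hierarchy of cheaper relaxations. The smallest relaxation solves all 38 industrial instances of Willems (2008), yet it fails on a network with four stages. Their work leaves open how large its error can be and whether higher levels of the hierarchy offer better guarantees.

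The second line develops heuristics (Shu and Karimi 2009, Li and Jiang 2012). To our knowledge, it provides no worst-case ratio for general networks.

The third line concerns the related Discrete Time-Cost Tradeoff Problem (DTCT). For projects of depth $D$, Daboul et al. (2023) give a $D/2$-approximation and, under the Unique Games Conjecture, exclude ratios below $(D+2)/4$. These results do not address square-root costs.

We show that *depth*, the number of echelons, governs the approximability of the GSM. Table 1 summarizes the results. Our contributions are as follows:

- We round the smallest LP by choosing one quantile per echelon (Section 3). The guarantee depends only on the depth and the shape of the concave costs.
- For make-to-stock networks with power costs, we give a compact convex relaxation and a different rounding (Section 4). With square-root costs, the ratio is $O(D^{1/4})$. It is constant, at any depth and treewidth, when lead times are balanced.
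- We prove that these guarantees are optimal up to constant factors unless P = NP (Section 5). For each class considered, no pseudo-polynomial lower bound has a better worst-case ratio than the smallest LP.

**Table 1.** Approximation ratios for networks of depth at most $D$

| Costs | Service commitments | Achieved | NP-hard below |
|---|---|---|---|
| Concave family $\mathcal F$ | Arbitrary | $2\Lambda_{\mathcal F}(D)$ | $\Lambda_{\mathcal F}(D)/4$ |
| $c_j\sqrt x$ | Arbitrary | $\frac{\pi}{\sqrt{12}}\sqrt D$ | $\big(\frac{\pi}{\sqrt{24}}-o(1)\big)\sqrt D$ |
| $c_j\sqrt x$ | Make-to-stock, $\kappa$-balanced | $\min\{3.16D^{1/4},\,2.49\sqrt\kappa\}$ | $\frac18\min\{D^{1/4},\sqrt\kappa\}$ |

*Notes.* $\Lambda_{\mathcal F}$ is defined in (2). The first two rows use a deterministic pseudo-polynomial algorithm. The third uses a randomized polynomial-time algorithm. The last column relies on the Unique Games Theorem (OpenAI 2026).

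Complete proofs are in the appendices.

## 2. The Guaranteed Service Model

### 2.1. Plans and Costs

Let $G=(V,E)$ be a directed acyclic graph with $n$ stages. Stage $j$ has processing time $T_j\in\mathbb N=\{0,1,\dots\}$. The stages without successors form the set $L$ of demand nodes, and each $j\in L$ has a service commitment $d_j\in\mathbb N$. A *plan* consists of inbound and outbound service times $SI_j,S_j\in\mathbb N$ such that

$$S_i\le SI_j\quad\text{for }(i,j)\in E,\qquad S_j\le d_j\quad\text{for } j\in L. \tag{1}$$

Its cost is $\sum_j f_j(x_j)$, where $x_j=(SI_j+T_j-S_j)_+$ is the net replenishment time. Let OPT denote the minimum cost. The usual constraint $S_j\le SI_j+T_j$ can be restored at no cost by lowering $S_j$.

Throughout, each $f_j$ is concave and nondecreasing, with $f_j(0)=0<f_j(1)$. *Power costs* are $f_j(x)=c_jx^\alpha$ for a fixed rational $\alpha\in(0,1)$. The demand bound of Graves and Willems (2000) gives $\alpha=1/2$. Other costs are extended to real arguments by linear interpolation.

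For a path $P$, write $T(P)=\sum_{j\in P}T_j$, and similarly for other vectors. Let $M_j$ be the largest value of $T(P)$ over paths ending at $j$, and let $M=\max_jM_j$. An algorithm is *pseudo-polynomial* if it runs in time polynomial in $M$ and the input length.

### 2.2. The Smallest LP Relaxation

Formulation (4) of Blaettchen et al. (2026) chooses a distribution of $(SI_j,S_j)$ for each stage and a distribution of $(S_i,SI_j)$ for each arc. The distributions must have consistent marginals. Their supports must satisfy (1), $S_j\le SI_j+T_j$, and $SI_j,S_j\le M_j$. The objective is expected cost. We denote the optimal value by LP.

We use an equivalent description. The quantile function of a random variable $Y$ is $Q_Y(\theta)=\min\{t:\Pr[Y\le t]\ge\theta\}$ for $\theta\in(0,1]$. A *fractional plan* assigns to each stage a finitely supported random pair $(SI_j,S_j)\in\mathbb N^2$ such that $Q_{S_i}\le Q_{SI_j}$ on every arc and $S_j\le d_j$ on $L$. Its cost is $\sum_j\mathbb E f_j(X_j)$, where $X_j=(SI_j+T_j-S_j)_+$.

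**Lemma 1.** *The minimum cost of a fractional plan equals* LP. *Plans and fractional plans can be restricted to service times at most $M$ without raising their cost.*

Concavity also lets us work with real service times.

**Lemma 2.**

*(i) A nonnegative real solution of (1) can be converted in polynomial time into a plan of no greater cost.*

*(ii) Suppose $\hat x\in\mathbb R_+^V$ satisfies $\hat x(P)\ge T(P)-d_j$ for every $j\in L$ and every path $P$ ending at $j$. Then a plan of cost at most $\sum_j f_j(\hat x_j)$ can be found in polynomial time.*

### 2.3. Depth, Service Commitments, and Balance

The *echelon* $\ell(j)$ is the largest number of stages on a path ending at $j$, and the *depth* is the largest echelon. We consider networks of depth at most $D$, where $D\ge2$. For a family $\mathcal F$ of cost functions, define

$$\Lambda_{\mathcal F}(D)=\sup_{f\in\mathcal F}\ \sup_{t=1,2,\dots}\frac{Df(t)}{f(Dt)}. \tag{2}$$

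This is the largest factor saved by pooling $D$ equal safety stocks. For power costs it equals $D^{1-\alpha}$. An instance has *costs from* $\mathcal F$ if every $f_j$ is a positive multiple of a member of $\mathcal F$.

An instance is *make-to-stock* if $d_j=0$ for all $j\in L$. Assemble-to-order instances, in which $d_j\le T_j$, reduce to this case by replacing $(T_j,d_j)$ with $(T_j-d_j,0)$.

An instance is *$\kappa$-balanced* if $T(P)\le\kappa T(P')$ whenever $P$ and $P'$ start at the same stage and end in $L$. The value $\kappa=\infty$ means no restriction.

## 3. Approximating the GSM via Linear Programming

Start from an optimal fractional plan. Set $SI_j=0$ at stages without predecessors and $S_j=d_j$ at demand nodes, which does not raise the cost. Given levels $0<\theta_0\le\dots\le\theta_D\le1$, assign to stage $j$ the service times

$$Q_{SI_j}(\theta_{\ell(j)-1})\quad\text{and}\quad Q_{S_j}(\theta_{\ell(j)}). \tag{3}$$

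These satisfy (1), because $\ell(i)\le\ell(j)-1$ on every arc $(i,j)$.

*Quantile rounding* returns the cheapest plan of the form (3). It suffices to consider the $O(nM)$ levels at which some quantile function jumps, together with level one. The cost of echelon $\ell$ depends only on $(\theta_{\ell-1},\theta_\ell)$, so a shortest-path computation finds the best levels in pseudo-polynomial time.

To state the guarantee, let

$$\gamma_\alpha=\int_0^1\Big(\frac{u}{1-u}\Big)^{\alpha}du=\frac{\pi\alpha}{\sin\pi\alpha},\qquad K_\alpha=\gamma_\alpha(1-\alpha)(2-\alpha)^{\alpha-1}.$$

In particular, $K_{1/2}=\pi/\sqrt{24}$.

**Theorem 1.** *On a network of depth at most $D$, quantile rounding returns a plan of cost at most $\rho\cdot\mathrm{LP}$, for each of the following values of $\rho$.*

*(a) For costs from $\mathcal F$: $\rho=2\Lambda_{\mathcal F}(D)$.*

*(b) For power costs: $\rho=D^{1-\alpha}$, and also $\rho=\alpha^{-\alpha}K_\alpha D^{1-\alpha}$ if $D\ge(2-\alpha)/(1-\alpha)$.*

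*(c) For square-root costs: $\rho=\min\{(D+2)/4,\ \pi\sqrt{D/12}\}$.*

The proof, in Appendix B, chooses the levels at random. Raising the level by $a$ across an echelon lets each of its stages discard the costliest fraction $a$ of its LP outcomes. The increments must sum to less than one, so each echelon receives a share of order $1/D$. The constant in (b) comes from random increments that have a constant sum and density proportional to $a^{-\alpha}$.

For power costs, the dependence on $M$ can be removed at a small price in the constant.

**Proposition 1.** *For power costs and every $\varepsilon>0$, a plan of cost at most $(1+\varepsilon)D^{1-\alpha}\,\mathrm{OPT}$ can be found in time polynomial in $1/\varepsilon$ and the input length.*

## 4. Approximating the GSM on Make-to-Stock Networks

Subadditivity gives $x_j^\alpha\ge(SI_j+T_j)^\alpha-S_j^\alpha$. The right-hand side is convex in the variables $I_j=SI_j^\alpha$ and $O_j=S_j^\alpha$. For make-to-stock instances with power costs, this leads to the relaxation

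$$\begin{aligned}\mathrm{CP}=\min_{I,O,z\ge0}\ &\sum_{j\in V} c_jz_j\\ \text{s.t. }\ &(I_j^{1/\alpha}+T_j)^\alpha\le O_j+z_j, && j\in V,\\ &O_i\le I_j, &&(i,j)\in E,\\ &O_j=0, && j\in L.\end{aligned} \tag{4}$$

The left-hand side of the first constraint is the $(1/\alpha)$-norm of $(I_j,T_j^\alpha)$, so (4) is convex. For square-root costs it is a second-order cone program. The number of variables and constraints does not depend on $M$.

**Theorem 2.** *Consider a $\kappa$-balanced make-to-stock instance with power costs and depth at most $D$, where $1\le\kappa\le\infty$. Then $\mathrm{CP}\le\mathrm{LP}$, and a randomized polynomial-time algorithm returns a plan of expected cost at most*

$$\frac4\alpha\min\{D^{\alpha(1-\alpha)},\ \kappa^\alpha\}\cdot\mathrm{CP}.$$

*For square-root costs, the factor improves to $\min\{3.16D^{1/4},\,2.49\sqrt\kappa\}$.*

We outline the argument here and give the proof in Appendix C. The relaxation undercharges a stage whose net replenishment time is small relative to its service time $m$. We therefore add a reserve of about $Dm/k$ periods to the service times, of which each echelon may consume $m/k$. The stocks that remain are undercharged by a factor $O(k^{1-\alpha})$.

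The reserve is tied to a random geometric grid, so it is replenished at only a few stages and costs a factor $O((D/k)^\alpha)$. The two losses balance at $k=D^\alpha$. The make-to-stock assumption ensures that the reserve vanishes at the customer, where $m=0$.

## 5. Matching Lower Bounds

For a class $\mathcal C$ of instances, the *integrality gap* $\rho(\mathcal C)$ is the supremum of OPT/LP over its members with $\mathrm{LP}>0$.

### 5.1. From Treewidth to Depth: An Illustrative Example

A *guard* is a stage with processing time zero and a cost multiplier so large that no optimal plan holds stock there. A *ladder* is a network in which every echelon contains a guard and every stage supplies all stages of the next echelon.

In an optimal plan for a ladder, let $y_\ell$ be the largest outbound service time in echelon $\ell$, with $y_0=0$. The guard forces $a_\ell=y_\ell-y_{\ell-1}\ge0$. Moreover,

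$$x_j\ge(T_j-a_{\ell(j)})_+\quad\text{for every stage } j. \tag{5}$$

Now take $D=2k$ echelons, each with a guard and one stage of processing time one and cost $\sqrt x$. Let the service commitment be $k-1$. At most $k-1$ of the $a_\ell$ are positive, so $\mathrm{OPT}\ge k+1$.

A fractional plan does much better. Let $U$ be uniform on $\{0,\dots,k-1\}$. Give each guard the pair $(U,U)$ and every other stage the pair $(U,\,U+1\bmod k)$. Each of the latter stages has $X_j=k$ with probability $1/k$ and $X_j=0$ otherwise. Hence $\mathrm{LP}\le2\sqrt k$.

The gap therefore has order $\sqrt D$, although this network has treewidth at most three.

### 5.2. Integrality Gaps

Appendix D refines this example to match each guarantee.

**Theorem 3.** *For networks of depth at most $D$, the integrality gap is at least:*

*(a) $\Lambda_{\mathcal F}(D)/4$ for costs from $\mathcal F$;*

*(b) $(K_\alpha-o(1))D^{1-\alpha}$ as $D\to\infty$ for power costs;*

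*(c) $\frac18\min\{D^{\alpha(1-\alpha)},\kappa^\alpha\}$ for $\kappa$-balanced make-to-stock instances with power costs, where $1\le\kappa\le\infty$.*

**Remark 1.** Asymptotically, Theorems 1(b) and 3(b) differ by the factor $\alpha^{-\alpha}<1.45$. For square-root costs, this factor is $\sqrt2$.

### 5.3. From Integrality Gaps to Hardness

A *unique game* is a bipartite graph with a permutation $\pi_{ww'}$ of $[R]=\{1,\dots,R\}$ on each edge, where $\pi_{w'w}=\pi_{ww'}^{-1}$. A labeling of the vertices satisfies an edge if $\pi_{ww'}$ maps the label of $w$ to the label of $w'$.

The Unique Games Theorem, conjectured by Khot (2002) and proved in OpenAI (2026, theorem 1.1), states the following. For every $\delta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies at least a fraction $1-\delta$ of the edges from games where no labeling satisfies more than a fraction $\delta$.

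**Theorem 4.** *Fix $D$ and $\mathcal F$. Let $\mathcal C$ consist of all instances of depth at most $D$ with costs from $\mathcal F$, or of those that are also make-to-stock and $\kappa$-balanced. Let $1\le\rho<\rho(\mathcal C)$. By the Unique Games Theorem, it is NP-hard to distinguish $\mathrm{OPT}\le B$ from $\mathrm{OPT}>\rho B$, given an instance in $\mathcal C$ and a number $B$. This holds even when $M$ is bounded by a constant.*

The proof, in Appendix E, replaces each stage of a gap instance with many copies connected through a unique game. A good labeling turns the fractional plan into a true plan. Without one, consecutive echelons behave almost independently, and a plan cannot do noticeably better than the optimum of the original instance.

Theorems 1–4 together give Table 1.

## 6. Implications of Our Approach

### 6.1. Relation to Previous Work

The closest approximation results are those for the DTCT by Svensson (2013) and Daboul et al. (2023). For two-mode activities, the best ratio is linear in the depth. Our results give the correct order for every family of concave holding costs. They also show that, for power costs, serving customers from stock lowers the exponent from $1-\alpha$ to $\alpha(1-\alpha)$. We know of no precedent for this second effect or for relaxation (4).

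Several of our tools come from earlier work:

- Rounding at one common quantile is standard in metric labeling (Chekuri et al. 2004).
- Random thresholds with a constant sum, and gap instances with graded parallel elements, come from hypergraph covering (Lovász 1975, Aharoni et al. 1996). Daboul et al. (2023) apply both to the DTCT.
- Random geometric grids are familiar from lot sizing (Teo and Bertsimas 2001), and cyclic shifts appear in the constructions of Svensson (2013).
- Theorem 4 follows the principle that LP gaps yield Unique Games hardness (Manokaran et al. 2008, Kumar et al. 2011, Ene et al. 2013). We give a direct reduction because it must preserve depth, balance, and cost shape. Its use of monotonicity and juntas follows Dinur and Safra (2005) and Khot and Regev (2008).

### 6.2. Solving the GSM in Practice

When the smallest LP has a fractional solution, quantile rounding gives a certified plan without solving a larger LP. With square-root costs, it is exact for two echelons. Its ratio is at most $1.25$ for three echelons, $2$ for six, and $2.87$ for ten, regardless of the number of products or shared components.

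Higher levels of the hierarchy of Blaettchen et al. (2026) can help on individual instances. However, a level that tracks a bounded number of variables at a time is solvable in pseudo-polynomial time. By Theorem 4, it has the same worst-case gap as the first level on each class above, unless P = NP.

## 7. Conclusion

Treewidth controls the size of the exact LP for the GSM, whereas depth controls the quality of efficient approximations. For square-root costs, the best ratio has order $\sqrt D$ in general and order $\min\{D^{1/4},\sqrt\kappa\}$ for $\kappa$-balanced make-to-stock networks.

Two questions remain open. The first is the exact leading constant, which for arbitrary commitments lies between $\pi/\sqrt{24}$ and $\pi/\sqrt{12}$. The second is why the smallest LP has no error at all on the industrial benchmark. Our worst-case bounds limit this error on shallow networks but do not explain why it vanishes.

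## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** An LP solution is a fractional plan, because a joint distribution supported on $S_i\le SI_j$ implies $Q_{S_i}\le Q_{SI_j}$.

Conversely, take a fractional plan. Replace $SI_j$ by $\min\{SI_j,M_j-T_j\}$, and then replace $S_j$ by $\min\{S_j,SI_j+T_j\}$. This does not increase $X_j$, and it gives $S_j\le M_j$. The quantile inequalities are preserved, because $M_i\le M_j-T_j$ on every arc. The distribution of $(Q_{S_i}(\theta),Q_{SI_j}(\theta))$ for uniform $\theta$ supplies the arc variables of the LP. The same truncation applies to plans. ∎

**Proof of Lemma 2.** (i) Draw one $\xi$ uniformly from $[0,1)$, and replace every service time $s$ by $\lfloor s+\xi\rfloor$. This preserves (1). Each quantity $SI_j+T_j-S_j$ is rounded to its floor or ceiling and keeps its mean. If it was nonpositive, its cost remains zero. Otherwise, Jensen's inequality shows that its expected cost does not increase. There are at most $2n+1$ outcomes, and we take the cheapest.

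(ii) In topological order, set $SI_j=\max_{(i,j)\in E}S_i$ and $S_j=(SI_j+T_j-\hat x_j)_+$. Here and below, an empty maximum is zero. Then $x_j\le\hat x_j$. By induction, $S_j$ is either zero or equal to $T(P)-\hat x(P)$ for some path $P$ ending at $j$. Hence (1) holds, and (i) applies. ∎

## Appendix B. Proofs for Section 3

We use two classical inequalities. First, maximizing $(y-a)^\alpha/y$ over $y\ge a$ shows that, for $y\ge0$ and $a>0$,

$$(y-a)_+^\alpha\le\alpha^\alpha(1-\alpha)^{1-\alpha}a^{\alpha-1}y. \tag{6}$$

Second, for a bounded nonincreasing function $h\ge0$,

$$\Big(\int_0^\infty h(t)\,dt\Big)^\alpha\le\int_0^\infty h(t)^\alpha\,\alpha t^{\alpha-1}dt. \tag{7}$$

To see (7), let $H(t)=\int_0^th$. Then $H(t)\ge th(t)$, so $(H^\alpha)'\le\alpha t^{\alpha-1}h^\alpha$.

**Lemma 3.** *Let $Y$ and $Z$ be finitely supported random variables. Put $X=(Y-Z)_+$ and $p(t)=\Pr[X>t]$. For $0\le a<1$,*

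$$\int_0^{1-a}\big(Q_Y(\theta)-Q_Z(\theta+a)\big)_+d\theta\ \le\ \tau(a):=\int_0^\infty(p(t)-a)_+\,dt.$$

*Proof.* Let $F_Y$ and $F_Z$ be the distribution functions. We have $Q_Z(\theta+a)\le t<Q_Y(\theta)$ exactly when $F_Y(t)<\theta\le F_Z(t)-a$. The left-hand side therefore equals $\int_{\mathbb R}(F_Z(t)-F_Y(t)-a)_+dt$.

After enlarging the probability space, choose an event $A$ of probability $a$ on which $X$ takes its largest values. Then

$$F_Z(t)-F_Y(t)-a\le\Pr[Z\le t<Y,\ A^c].$$

The right-hand side is nonnegative and integrates to $\mathbb E[X\mathbf 1_{A^c}]=\tau(a)$. ∎

**Proof of Theorem 1.** Let $a_1,\dots,a_D\ge0$ be possibly random increments with a constant sum $s<1$. Independently, draw $\theta_0$ uniformly from $(0,1-s)$, and set $\theta_\ell=\theta_{\ell-1}+a_\ell$. It suffices to bound the expected cost of (3).

Fix a stage in echelon $\ell$ and drop its index. Let $\hat x$ be its rounded net replenishment time. Given the increments, $\theta_{\ell-1}$ is uniform on a subinterval of $(0,1-a_\ell)$ of length $1-s$. Lemma 3 with $Y=SI+T$ and $Z=S$, followed by Jensen's inequality, gives

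$$\mathbb E f(\hat x)\le\mathbb E f\Big(\frac{\tau(a_\ell)}{1-s}\Big). \tag{8}$$

*(a)* Write $\Lambda=\Lambda_{\mathcal F}(D)$. The inequality $Df(t)\le\Lambda f(Dt)$ extends from integer to real $t$, because under linear interpolation its left side is linear between integers and its right side is concave.

Take $a_\ell=a=1/(2D)$, so $s=1/2$. Let $\xi$ be the least integer in $\mathbb N$ with $p(\xi)\le a$. If $\xi=0$, then $\tau(a)=0$ and we are done.

Otherwise, $\Pr[X\ge\xi]>a$, so $\lambda:=2\mathbb Ef(X)/f(\xi)\ge1/D$. By concavity, $\min\{X,\xi\}\le\xi f(X)/f(\xi)$, and hence $2\tau(a)\le2\mathbb E\min\{X,\xi\}\le\lambda\xi$. Since $f(t)/t$ is nonincreasing, (8) yields

$$\mathbb Ef(\hat x)\le f(\lambda\xi)\le\lambda Df(\xi/D)\le\lambda\Lambda f(\xi)=2\Lambda\,\mathbb Ef(X).$$

*(b)* Suppose that $\mathbb E(p-a_\ell)_+^\alpha\le Cp$ for all $p\ge0$. Then (7) and (8) give

$$\mathbb E\hat x^\alpha\le\frac{C}{(1-s)^{\alpha}}\int_0^\infty p(t)\,\alpha t^{\alpha-1}dt=\frac{C}{(1-s)^\alpha}\,\mathbb EX^\alpha. \tag{9}$$

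Set $s=1-\alpha$. With constant increments $s/D$, inequality (6) gives $C=\alpha^\alpha D^{1-\alpha}$, which proves the first bound.

For the second bound, we use a theorem of Wang and Wang (2011). If a distribution has a monotone density on $(0,A)$ and its mean lies in $[A/D,\,A-A/D]$, then there are $D$ random variables with this distribution whose sum is constant.

Apply this to the density $(1-\alpha)A^{\alpha-1}a^{-\alpha}$ with $A=(2-\alpha)/D$. Its mean is $A(1-\alpha)/(2-\alpha)=s/D$, which lies in the required interval when $D\ge(2-\alpha)/(1-\alpha)$. For these increments,

$$\mathbb E(p-a_\ell)_+^\alpha\le(1-\alpha)A^{\alpha-1}\int_0^p\Big(\frac{p-a}{a}\Big)^\alpha da=K_\alpha D^{1-\alpha}p.$$

The second bound follows from (9).

*(c)* Take $s=(D-2)/(D+2)$, with $a_1=a_D=0$ and all other increments equal to $1/(D+2)$. A stage in echelon $1$ has deterministic $SI$, and a stage in echelon $D$ has deterministic $S$. The cost of such a stage depends on a single level, whose density is at most $1/(1-s)=(D+2)/4$. This bounds its loss.

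For every other stage, (6) and (9) give the factor $\frac12\sqrt{(D+2)/(1-s)}=(D+2)/4$. The bound $\pi\sqrt{D/12}$ follows from (b) for $D\ge3$, and it exceeds $(D+2)/4$ for $D=2$. ∎

**Proof of Proposition 1.** For a path $P$ ending at $j\in L$, put $b_P=(T(P)-d_j)_+$. Every plan satisfies $x(P)\ge b_P$. By subadditivity, the program

$$\min\Big\{\sum_jc_jz_j:\ z\ge0,\ z(P)\ge b_P^\alpha\text{ for all }P\Big\}$$

has value at most OPT. Given a feasible $z$, set $\hat x_j=(D^{1-\alpha}z_j)^{1/\alpha}$. Hölder's inequality gives $\hat x(P)\ge z(P)^{1/\alpha}\ge b_P$. Lemma 2(ii) then yields a plan of cost at most $D^{1-\alpha}\sum_jc_jz_j$.

We solve the program by approximate separation, as in Daboul et al. (2023). For each power $\beta$ of $1+\varepsilon$ in $[(1+\varepsilon)^{-1},M^\alpha]$, round $z$ up to multiples of $\varepsilon\beta/D$. Use dynamic programming to maximize $b_P$ over paths of rounded weight at most $\beta$. If $b_P^\alpha>\beta$, we have found a violated constraint.

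Suppose none is found. For a path with $b_P\ge1$, choose $\beta<b_P^\alpha\le(1+\varepsilon)\beta$. Its rounded weight exceeds $\beta$, so $z(P)\ge(1-\varepsilon)\beta$. Thus $\frac{1+\varepsilon}{1-\varepsilon}z$ is feasible. The ellipsoid method, with $\varepsilon$ rescaled, completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Step 1: $\mathrm{CP}\le\mathrm{LP}$.** Given a fractional plan, set $I_j=\mathbb E\,SI_j^\alpha$, $O_j=\mathbb E S_j^\alpha$, and $z_j=\mathbb EX_j^\alpha$. The last two constraints of (4) hold. The reverse Minkowski inequality and subadditivity give

$$(I_j^{1/\alpha}+T_j)^\alpha\le\mathbb E(SI_j+T_j)^\alpha\le\mathbb E(S_j+X_j)^\alpha\le O_j+z_j.$$

**Step 2: A random grid.** Draw $\xi$ uniformly from $[0,1)$, and consider the grid $\{5^{i+\xi}:i\in\mathbb Z\}$. For $m>0$, let $\langle m\rangle$ be the smallest grid point that is at least $m$, and put $\langle0\rangle=0$.

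For $0\le v\le w$, the difference $\langle w\rangle-\langle v\rangle$ is the sum of $4g$ over the grid points $g\in[v,w)$. By subadditivity,

$$\mathbb E(\langle w\rangle-\langle v\rangle)^\alpha\le\int_v^w\frac{(4g)^\alpha}{g\ln5}\,dg=B_\alpha(w^\alpha-v^\alpha),\qquad B_\alpha=\frac{4^\alpha}{\alpha\ln5}. \tag{10}$$

For the next two steps, fix a feasible solution of (4). Put $u_j=I_j^{1/\alpha}$, $v_j=O_j^{1/\alpha}$, and $w_j=u_j+T_j$, so that $w_j^\alpha-v_j^\alpha\le z_j$.

**Step 3: The bound in terms of $D$.** For a parameter $k>0$, set

$$SI_j=u_j+\frac{\ell(j)-1}{k}\langle u_j\rangle,\qquad S_j=v_j+\frac{\ell(j)}{k}\langle v_j\rangle.$$

On an arc $(i,j)$, we have $v_i\le u_j$ and $\ell(i)\le\ell(j)-1$. At a demand node, $v_j=0$. Hence (1) holds.

Fix a stage and drop its index. If $w\le v$, then $x=0$. Otherwise, the inequalities $\langle u\rangle\le\langle w\rangle$ and $w\le\langle w\rangle$ give

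$$x\le\Big(w-v-\frac wk\Big)_++\frac Dk\big(\langle w\rangle-\langle v\rangle\big).$$

By concavity, $\alpha w^{\alpha-1}(w-v)\le w^\alpha-v^\alpha\le z$. Use subadditivity, apply (6) with $a=w/k$ to the first term, and apply (10) to the second. This gives

$$\mathbb Ex^\alpha\le\Big[\Big(\frac{1-\alpha}{\alpha}\Big)^{1-\alpha}k^{1-\alpha}+B_\alpha\Big(\frac Dk\Big)^\alpha\Big]z.$$

With $k=D^\alpha$, the bracket is at most $(3.5/\alpha)D^{\alpha(1-\alpha)}$. For $\alpha=1/2$, the choice $k=B_{1/2}\sqrt D$ makes it $4D^{1/4}/\sqrt{\ln5}<3.16D^{1/4}$. Lemma 2(i) turns this solution into a plan.

**Step 4: The bound in terms of $\kappa$.** We claim that every path $P$ from a stage $i$ to $L$ satisfies

$$z(P)^{1/\alpha}\ge u_i+T(P). \tag{11}$$

If $P$ has one stage, this is a constraint of (4). Otherwise, let $P'$ be the rest of the path, starting at $j$. By induction, $Z:=z(P')\ge I_j\ge O_i$. Convexity of $t\mapsto t^{1/\alpha}$ then gives

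$$(Z+z_i)^{1/\alpha}-Z^{1/\alpha}\ge(O_i+z_i)^{1/\alpha}-v_i\ge u_i+T_i-u_j.$$

Adding (11) for $P'$ proves the claim.

Let $\delta_j$ be the minimum of $z(P)$ over paths from $j$ to $L$, and define

$$\hat x_j=\kappa\Big(\big\langle\delta_j^{1/\alpha}\big\rangle-\big\langle(\delta_j-z_j)^{1/\alpha}\big\rangle\Big).$$

We have $\delta_i-z_i\le\delta_j$ on every arc and $\delta_j=z_j$ on $L$. Telescoping along a path $P$ from $i$ to $L$ therefore gives $\hat x(P)\ge\kappa\delta_i^{1/\alpha}$. If $P^*$ attains $\delta_i$, then (11) and balance give

$$\kappa\delta_i^{1/\alpha}\ge\kappa T(P^*)\ge T(P).$$

Thus Lemma 2(ii) applies. By (10), $\mathbb E\hat x_j^\alpha\le B_\alpha\kappa^\alpha z_j$, where $B_\alpha<4/\alpha$ and $B_{1/2}<2.49$.

**Step 5: Running time.** If all $T_j$ vanish, the zero plan is optimal. Otherwise, (11) gives $\mathrm{CP}\ge\min_jc_j$. Capping all $I_j$ and $O_j$ at $M^\alpha$ is harmless: the truncation of Lemma 1, applied to $(u_j,v_j)$, preserves feasibility in (4). The convex program can therefore be solved to any fixed relative accuracy in polynomial time. The constants above are strictly smaller than those in the theorem, which absorbs finite-precision errors. The algorithm runs whichever of Steps 3 and 4 has the smaller guarantee. ∎

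## Appendix D. Proof of Theorem 3

**(a)** Fix $f\in\mathcal F$ and an integer $t\ge1$, and let $k=\lceil D/2\rceil$. Take a ladder with $D$ echelons, each containing a guard and one stage with processing time $t$ and cost $f$. Set the commitment to $(k-1)t$. By (5) and concavity,

$$\mathrm{OPT}\ge f(t)\sum_\ell(1-a_\ell/t)\ge(D-k+1)f(t).$$

The fractional plan of Section 5.1, multiplied by $t$, costs $Df(kt)/k\le Df(Dt)/k$. Since $k(D-k+1)\ge D^2/4$, the ratio is at least $Df(t)/(4f(Dt))$.

**(b)** Define $\psi(u)=(2u)^{1-\alpha/2}$ on $[0,\frac12]$ and $\psi(u)=2-\psi(1-u)$ on $[\frac12,1]$. Put

$$g_\ell=\psi\big(\tfrac{\ell}{D}\big)-\psi\big(\tfrac{\ell-1}{D}\big),\qquad r_\ell=\min\Big\{\psi\big(\tfrac{\ell}{D}\big),\ 2-\psi\big(\tfrac{\ell-1}{D}\big)\Big\}.$$

Fix $D$ large enough that every $g_\ell<1$, and let the commitment $d$ tend to infinity. Set $P_\ell=\lfloor d\psi(\ell/D)\rfloor$ and $A_\ell=P_\ell-P_{\ell-1}$, so that $\sum_\ell A_\ell=2d$.

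Echelon $\ell$ of the ladder contains a guard and, for each $t=1,\dots,A_\ell$, a stage with processing time $t$ and cost $(A_\ell+1-t)^{-\alpha}x^\alpha$. Rational approximations of these coefficients change the ratio arbitrarily little.

*Plans.* Let $m_\ell=(A_\ell-a_\ell)_+$. By (5), echelon $\ell$ costs at least

$$\sum_{i=1}^{m_\ell}\Big(\frac{i}{m_\ell+1-i}\Big)^\alpha\ge\gamma_\alpha m_\ell-o(d).$$

This Riemann-sum estimate is uniform over $0\le m_\ell\le d$. Since $\sum_\ell a_\ell\le d$, we have $\sum_\ell m_\ell\ge d$. Hence $\mathrm{OPT}\ge\gamma_\alpha d-o(d)$.

*A fractional plan.* Let $U$ be uniform on $\{0,\dots,d\}$. Let $\chi_\ell(u)$ be the median of $P_\ell-d$, $u$, and $P_\ell$; it lies in $[0,d]$ whenever $u$ does. In echelon $\ell$, give the stage with processing time $t\ge0$ the pair

$$SI=\chi_{\ell-1}(U),\qquad S=\chi_\ell\big((U+t)\bmod(d+1)\big).$$

The marginals agree across every arc, and $S\le d$, so this is a fractional plan.

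If $U+t\le d$, then $t\le A_\ell$ implies $\chi_\ell(U+t)\ge\chi_{\ell-1}(U)+t$, so $X=0$. The remaining case has probability $t/(d+1)$, and there

$$X\le\min\{P_{\ell-1},d\}+A_\ell-(P_\ell-d)_+\le\min\{P_\ell,\ 2d-P_{\ell-1}\}.$$

Using $\sum_{t=1}^At(A+1-t)^{-\alpha}\sim A^{2-\alpha}/((1-\alpha)(2-\alpha))$, we obtain

$$\mathrm{LP}\le\frac{d\,\Sigma}{(1-\alpha)(2-\alpha)}+o(d),\qquad \Sigma=\sum_{\ell=1}^Dg_\ell^{2-\alpha}r_\ell^\alpha.$$

The integrality gap is therefore at least $\gamma_\alpha(1-\alpha)(2-\alpha)/\Sigma$.

*Estimating $\Sigma$.* On $(0,\frac12]$, the function $\psi$ is concave and satisfies $(\psi')^{2-\alpha}\psi^\alpha=(2-\alpha)^{2-\alpha}$. For $2\le\ell\le D/2$ and $u=(\ell-1)/D$, we have $g_\ell\le\psi'(u)/D$ and $r_\ell\le\frac{\ell}{\ell-1}\psi(u)$. Hence

$$g_\ell^{2-\alpha}r_\ell^\alpha\le\frac{\ell}{\ell-1}(2-\alpha)^{2-\alpha}D^{\alpha-2}.$$

The terms are symmetric under $\ell\mapsto D+1-\ell$. The first term, the last term, and the middle term for odd $D$ are each $O(D^{\alpha-2})$. Thus

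$$\Sigma\le(2-\alpha)^{2-\alpha}D^{\alpha-1}\big(1+O(D^{-1}\log D)\big),$$

which proves (b).

**(c)** The claim is trivial for $\kappa<2$. Otherwise, let

$$N=\big\lfloor\min\{D-1,\ (\kappa-1)^{1/(1-\alpha)}\}\big\rfloor,\qquad k=\lceil N^\alpha\rceil.$$

Take a ladder with $N$ echelons, each containing a guard and one stage with processing time one and cost $x^\alpha$. Its last echelon supplies a single demand node with processing time $k$, commitment zero, and cost $N^{1-\alpha}x^\alpha$. Every path to this node has total processing time between $k$ and $k+N$. Since $1+N/k\le1+N^{1-\alpha}\le\kappa$, the instance is $\kappa$-balanced.

By (5), $\mathrm{OPT}\ge(N-y_N)_++N^{1-\alpha}y_N^\alpha\ge N$.

Use the fractional plan of Section 5.1, and give the demand node the pair $(U,0)$. Since $2k-1\le3N^\alpha$,

$$\mathrm{LP}\le Nk^{\alpha-1}+N^{1-\alpha}(2k-1)^\alpha\le4N^{1-\alpha(1-\alpha)}.$$

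Finally, either $N\ge D/2$ or $N\ge\frac12(\kappa/2)^{1/(1-\alpha)}$. In both cases, $N^{\alpha(1-\alpha)}\ge\frac12\min\{D^{\alpha(1-\alpha)},\kappa^\alpha\}$. ∎

## Appendix E. Proof of Theorem 4

Let $\mu$ be a distribution on $[q]$, and let $g:[q]^R\to\{0,1\}$. Define $\mathrm{Piv}_\mu(g)$ as the expected number of coordinates of $x\sim\mu^R$ that can be changed individually so as to change $g(x)$. This quantity bounds the total influence of $g$.

We use Friedgut's junta theorem for product spaces (Friedgut 1998; O'Donnell 2014, section 10.3) in the following form. For all $q$, $b$, and $\eta>0$, there is a number $J$, independent of $R$, with this property. If all atoms of $\mu$ are at least $1/(2q)$ and $\mathrm{Piv}_\mu(g)\le b$, then $g$ agrees with probability at least $1-\eta$ with a Boolean function of at most $J$ coordinates.

**Step 1: The gap instance.** Fix an instance in $\mathcal C$ with $\mathrm{OPT}>\rho\cdot\mathrm{LP}>0$. Subdivide with guards every arc that skips an echelon. This keeps the instance in $\mathcal C$ and does not decrease OPT. It does not increase LP, because a guard on the arc $(i,j)$ can use the pair $(S_i,S_i)$.

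We may therefore assume that all arcs join consecutive echelons. Below, $n$, $M$, OPT, and LP refer to this fixed instance, and $C=\sum_jf_j(M+T_j)$.

Take an optimal LP solution whose probabilities are multiples of $1/q$, for some $q\ge2$. Sort the $q$ equally likely outcomes at stage $j$. This gives nondecreasing maps $A_j,B_j:[q]\to\{0,\dots,M\}$ and a permutation $\sigma_j$ such that $(SI_j,S_j)$ is distributed as $(A_j(\theta),B_j(\sigma_j(\theta)))$ for uniform $\theta\in[q]$. We have $B_i\le A_j$ pointwise on every arc, and $B_j\le d_j$ on $L$.

**Step 2: The construction.** Fix a small rational $\varepsilon\in(0,\frac12)$. Take a unique game with sides $W_0,W_1$ and no isolated vertices, and read the indices of the sides modulo two. For a stage $j$ in echelon $\ell$, consider the following experiment.

1. Draw a uniform edge $(w,w')$, with $w\in W_{\ell-1}$ and $w'\in W_\ell$.
2. Draw $\lambda$ and $\lambda'$ independently and uniformly from $[0,\varepsilon]$.
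3. Draw $x\in[q]^R$ uniformly, and set $y_{\pi_{ww'}(k)}=\sigma_j(x_k)$ for every $k$.
4. Independently overwrite each coordinate of $x$ by $q$ with probability $\lambda$, and each coordinate of $y$ by $q$ with probability $\lambda'$.

Given the first two draws, $x\sim\mu_\lambda^R$ and $y\sim\mu_{\lambda'}^R$. Here $\mu_\lambda$ puts weight $1-\lambda$ on the uniform distribution and weight $\lambda$ on the value $q$.

For each outcome $(w,x,w',y)$ of positive probability, create a copy of $j$ with *inlet* $(w,x)$ and *outlet* $(w',y)$. It inherits $T_j$ and, if applicable, $d_j$. Its cost is $f_j$ times the probability of the outcome, which is rational. For each $(i,j)\in E$, join a copy of $i$ with outlet $(w,y)$ to a copy of $j$ with inlet $(w,x)$ whenever $y\le x$ coordinatewise.

Every inlet and outlet on the appropriate side occurs, so the demand nodes are exactly the copies of demand nodes. Paths project to paths with the same processing times. Hence the new instance belongs to $\mathcal C$, and its maximum replenishment time is at most $M$. For fixed $R$, its size is polynomial in that of the game. Denote its optimum by $\mathrm{OPT}'$.

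**Step 3: Completeness.** Suppose that a labeling $k(\cdot)$ satisfies at least a fraction $1-\delta$ of the edges. Give the copy $(w,x,w',y)$ of $j$ the service times $A_j(x_{k(w)})$ and $B_j(y_{k(w')})$. These satisfy (1), by monotonicity and the inequalities of Step 1.

With probability at least $1-\delta-2\varepsilon$, the edge is satisfied and neither relevant coordinate is overwritten. Conditional on this event, the pair has its LP distribution. Therefore

$$\mathrm{OPT}'\le\mathrm{LP}+C(\delta+2\varepsilon). \tag{12}$$

**Step 4: Monotone functions.** Suppose now that no labeling satisfies more than a fraction $\delta$ of the edges. Take an optimal plan for the new instance with service times at most $M$.

For $w\in W_\ell$, define a vector $H_{\ell,w}(x)$ indexed by the original stages $i$ of echelon $\ell$. Its $i$th entry is the largest outbound service time among the copies of $i$ with an outlet $(w,y)$ such that $y\le x$. Each entry is nondecreasing in $x$. For $\ell=0$, the vector is empty.

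For a stage $j$, put

$$\varphi_j(h,h')=f_j\Big(\big(\max_{(i,j)\in E}h_i+T_j-h'_j\big)_+\Big).$$

The arcs of the new instance imply that

$$\mathrm{OPT}'\ge\sum_j\mathbb E\,\varphi_j\big(H_{\ell(j)-1,w}(x),\,H_{\ell(j),w'}(y)\big), \tag{13}$$

where the $j$th expectation is over the experiment for $j$.

Define the *decoupled* experiment by drawing $x\sim\mu_\lambda^R$ and $y\sim\mu_{\lambda'}^R$ independently, given $(w,w',\lambda,\lambda')$. We claim that, under the decoupled experiments, the right-hand side of (13) is at least OPT.

To see this, take a random walk $w_0,\dots,w_D$ in the game, starting in $W_0$ with probability proportional to degree. Each step traverses a uniform edge. Independently for each $\ell$, draw $\lambda_\ell$ uniformly from $[0,\varepsilon]$ and then $x^\ell\sim\mu_{\lambda_\ell}^R$. Use $H_{\ell,w_\ell}(x^\ell)$ as the outbound service times of echelon $\ell$, and choose the smallest feasible inbound times. This is a plan for the original instance, and its expected cost is the decoupled sum.

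**Step 5: Approximation by juntas.** Let $g$ be a nondecreasing Boolean function, and write $x^{k\leftarrow\theta}$ for $x$ with coordinate $k$ set to $\theta$. Differentiation gives a form of Russo's formula:

$$\frac{d}{d\lambda}\mathbb E_{\mu_\lambda^R}\,g=\sum_k\mathbb E\Big[g(x^{k\leftarrow q})-\frac1q\sum_{\theta=1}^qg(x^{k\leftarrow\theta})\Big]\ge\frac1q\,\mathrm{Piv}_{\mu_\lambda}(g).$$

The average of $\mathrm{Piv}_{\mu_\lambda}(g)$ over $\lambda\in[0,\varepsilon]$ is therefore at most $q/\varepsilon$.

The vector $H_{\ell,w}$ is determined by at most $nM$ such functions, namely the indicators that a given entry is at least $t$, for $t=1,\dots,M$. By Markov's inequality, with probability at least $1-\varepsilon$ over $\lambda$, all of them have $\mathrm{Piv}_{\mu_\lambda}\le nMq/\varepsilon^2$.

For such $\lambda$, apply Friedgut's theorem to each indicator with $\eta=\varepsilon/(nM)$, and sum the approximations over $t$. For other $\lambda$, use the zero function. We obtain functions $\hat H_{\ell,w,\lambda}$, with entries in $\{0,\dots,M\}$, such that

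$$\Pr_{\lambda,x}\big[\hat H_{\ell,w,\lambda}(x)\ne H_{\ell,w}(x)\big]\le2\varepsilon.$$

Each depends only on a set $J_{\ell,w,\lambda}$ of at most $J^*$ coordinates, where $J^*\ge1$ depends only on $n$, $M$, $q$, and $\varepsilon$.

**Step 6: Soundness.** Fix an echelon $\ell$. Say that a *collision* occurs if $\pi_{ww'}(J_{\ell-1,w,\lambda})$ meets $J_{\ell,w',\lambda'}$.

Let each vertex of the game draw its own $\lambda$ and then a uniform label from its set, or an arbitrary label if the set is empty. In expectation, this labeling satisfies at least a fraction $\Pr[\text{collision}]/(J^*)^2$ of the edges. Collisions therefore have probability at most $(J^*)^2\delta$.

Given $(w,w',\lambda,\lambda')$, the pairs $(x_k,y_{\pi_{ww'}(k)})$ are independent across $k$. If there is no collision, the two approximating functions are thus independent, and they have the same joint distribution in both experiments. In each experiment, replacing $H$ by $\hat H$ changes the outcome with probability at most $4\varepsilon$. Step 4 now gives

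$$\mathrm{OPT}'\ge\mathrm{OPT}-C\big(8\varepsilon+(J^*)^2\delta\big). \tag{14}$$

Choose a rational $B$ with $\mathrm{LP}<B<\mathrm{OPT}/\rho$. Next choose $\varepsilon$ so small that $\mathrm{LP}+3C\varepsilon\le B$ and $\mathrm{OPT}-9C\varepsilon>\rho B$. This fixes $J^*$. Finally, set $\delta=\varepsilon/(J^*)^2$ and take $R$ from the Unique Games Theorem. Inequalities (12) and (14) give the required separation. ∎
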